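# Random matrices with rough level confinement: how often global universality can fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary ensembles with a fixed confinement potential $V=U+W$ are studied as the matrix size $n$ grows. Here $U$ is of Freud type, with lower growth exponent $A>1$ and band edge $a_n$, and $W$ is any measurable function with $|W(x)|\le M(1+|x|)^\gamma$, $0\le\gamma<A$. We count the sizes $n\le N$ at which the smoothed density–density correlator misses its universal form by more than a given $\varepsilon$. Their number is $O(\ln a_N)$ if $\gamma=0$ and $O(a_N^\gamma)$ if $\gamma>0$. For every $M>0$ and sufficiently small $\varepsilon$, both orders are attained by smooth even $W$, although the macroscopic density and the band edges do not change. For $\gamma=0$ the extremal $V$ can be increasing in $|x|$. For $\gamma>0$ the correlator can be exponentially small in a part of the bulk. The logarithmic law extends to bounded perturbations of Erdős-type potentials of the Levin–Lubinsky class, and both laws extend to the hard-edge models built from even potentials.

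## I. INTRODUCTION

A random-matrix model is useful to the extent that its predictions do not depend on the confinement potential, which is seldom known. For unitary symmetry, the eigenvalues of an $n\times n$ matrix $H$ have the joint density
$$
Z_n^{-1}\prod_{i<j}(x_i-x_j)^2\prod_i e^{-2V(x_i)} .\tag{1}
$$
A basic prediction of this kind [1–3] concerns the connected density–density correlator, averaged over its rapid oscillations. If the levels fill a band $(-a_n,a_n)$, it should equal
$$
-\frac{1}{2\pi^2}\,\frac{a_n^2-xy}{(x-y)^2\sqrt{a_n^2-x^2}\sqrt{a_n^2-y^2}} .\tag{2}
$$
Freilikher, Kanzieper and Yurkevich [4] derived Eq. (2) for $n$-independent potentials of Freud and Erdős type, together with its hard-edge version. Their hypotheses restrict three derivatives of $V$. Their conclusion describes the range of universality more loosely, as monotone potentials growing at least like $|x|^{1+\delta}$. This raises the question of how much regularity can be dropped.

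Later rigorous work follows two lines. The first treats Eq. (1), with a potential proportional to $n$, as a log-gas. It gives Gaussian fluctuations governed by Eq. (2) for sufficiently smooth one-cut potentials [5,6]. With several cuts the formula fails [7].

The second line uses recurrence coefficients. Breuer and Duits [8] showed that convergence of these coefficients implies the universal central limit theorem. By Rakhmanov's theorem [9], this covers every almost everywhere positive weight on a compact interval, however rough. On the whole line the required convergence is Freud's conjecture. It is known for regular exponential weights [10,11], and Ref. [10] also admits rough factors that tend to one at infinity. These results do not cover a general bounded perturbation of the Gaussian potential.

The aim of this paper is to determine what survives under such perturbations, and under larger ones. We show that Eq. (2) can fail, but only for few matrix sizes, and we find the exact order of their largest possible number. The following table illustrates the answer, for a sufficiently small fixed tolerance.

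| Potential | Largest order of the number of failures among $n\le N$ |
|---|---|
| $\lvert x\rvert^\alpha+O(1)$, $\alpha>1$ | $\ln N$ |
| $\lvert x\rvert^\alpha+O(1+\lvert x\rvert^\gamma)$, $\alpha>1$, $0<\gamma<\alpha$ | $N^{\gamma/\alpha}$ |
| $e^{x^2}+O(1)$ | $\ln\ln N$ |

The upper bounds require only measurability of the perturbation. The first lower bound is attained by a monotone potential, so the informal description in Ref. [4] cannot replace the hypotheses stated there. We know of no earlier count of this kind.

Several ideas are borrowed. The upper bound uses the Poisson–Jensen formula as in the sum rules of Killip and Simon [12]. It compares a product of recurrence coefficients with the sum of their squares, as Simon [13] did to prove Cesàro convergence for regular measures on a compact interval. The second construction imitates the saturated regions of discrete orthogonal polynomials [14].

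Section II collects the facts on orthogonal polynomials that we need, and Section III defines the exceptional sizes. The upper bound is derived in Section IV. Sections V and VI contain the examples for $\gamma=0$ and $\gamma>0$. Erdős-type potentials and the hard edge are treated in Sections VII and VIII, and Section IX summarizes the results.

## II. FREUD-TYPE POTENTIALS, THEIR PERTURBATIONS AND ORTHOGONAL POLYNOMIALS

Let $U$ be even and continuous, with $U(0)=0$. On $(0,\infty)$ let it be $C^2$, with $U'>0$ and
$$
1<A\le 1+xU''(x)/U'(x)\le B .\tag{3}
$$
We say that such a $U$ is of *Freud type*. The example $U=|x|^\alpha$ has $A=B=\alpha$. Until Section VII we take $V=U+W$, with $W$ real and measurable and
$$
|W(x)|\le M(1+|x|)^\gamma,\qquad 0\le\gamma<A .\tag{4}
$$
The letters $C,c$ denote positive constants that may depend on $U,M,\gamma$. The norm of $L^2(\mathbb R,dx)$ is written $\|\cdot\|$.

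For $t>0$, the Mhaskar–Rakhmanov–Saff number $a_t$ of $U$ is defined by
$$
t=\frac1\pi\int_0^\pi a_t\cos\theta\;U'(a_t\cos\theta)\,d\theta .\tag{5}
$$
Since $U$ is convex, $a_t$ increases and $a_t/t$ does not. By Eq. (3), $x^{1-A}U'$ is nondecreasing and $x^{1-B}U'$ is nonincreasing. Hence
$$
U(a_n)\asymp a_nU'(a_n)\asymp n,\qquad cn^{1/B}\le a_n\le Cn^{1/A}.\tag{6}
$$
In particular $\mu_n:=(1+a_n)^\gamma=o(n)$, and $\ln n=o(\mu_n)$ if $\gamma>0$.

Let $P_n$ be the monic orthogonal polynomials for $e^{-2V}$, with squared norms $h_n$. The wave functions $\psi_n=h_n^{-1/2}P_ne^{-V}$ obey
$$
x\psi_n=c_{n+1}\psi_{n+1}+b_n\psi_n+c_n\psi_{n-1},\qquad c_n^2=h_n/h_{n-1}.\tag{7}
$$
We write $J$ for this Jacobi matrix, and $K_n(x,y)=\sum_{k<n}\psi_k(x)\psi_k(y)$. For $W=0$ the wave functions are called $\varphi_n$, and the other quantities carry a superscript $0$.

Expand $U(a\cos\theta)=\sum_{k\ge0}u_k(a)\cos k\theta$. We use three published results on the unperturbed weight.

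**(F1)** Leading coefficients [11, Theorem 1.22]:
$$
h_n^0/S_n\to1,\qquad S_n:=\pi a_n(a_n/2)^{2n}e^{-2u_0(a_n)} .
$$

**(F2)** Bounds of Levin and Lubinsky [15]. All zeros of $\varphi_n$ lie in $|x|\le a_n(1+Cn^{-2/3})$, and in this range $K_n^0(x,x)\ge cn^{2/3}/a_n$. Moreover $|\varphi_n(x)|\le Ca_n^{-1/2}\bigl|1-|x|/a_n\bigr|^{-1/4}$.

**(F3)** Restricted range [16, Eq. (3.7)]. For $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$ and $\deg P\le n$,
$$
\int_{|x|>(1+\epsilon)a_n}P^2e^{-2U}\,dx\le e^{-c_\epsilon n}\|Pe^{-U}\|^2 .
$$

Two identities are proved in the Appendix:
$$
\frac{S_k}{S_{k-1}}=\frac{a_k}{a_{k-1}}\exp\int_{k-1}^k\ln\frac{a_t^2}{4}\,dt,\qquad a_n^2\,[n-u_2(a_n)]=\int_0^na_t^2\,dt .\tag{8}
$$
The first of them and (F1) give Freud's relation $c_n^0/a_n\to1/2$.

We also need two elementary estimates. Let $\mathcal P_d$ be the space of functions $Pe^{-U}$ with $P$ a real polynomial of degree at most $d$. There is $L\ge3$, depending only on $U$, such that
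$$
\int_{|x|>La_n}f^2e^{U}dx\le e^{-n}\|f\|^2,\qquad f\in\mathcal P_{2n}.\tag{9}
$$
Indeed, put $a=a_n$ and expand $P$ in Legendre polynomials on $[-a,a]$. For $|y|\ge1$ this gives
$$
P(ay)^2\le\frac{(2n+1)^2}{2a}\,(2|y|)^{4n}e^{2U(a)}\|f\|^2 .
$$
Since $U(ay)\ge|y|U(a)$ and $U(a)\asymp n$, integration gives Eq. (9) for large $L$. Because $(1+|x|+U'^2)e^{2|W|}\le Ce^U$, this inequality controls all the tails that occur below.

Next, write $\varphi_k=pe^{-U}$. Integration by parts and $\int pp''e^{-2U}=0$ give $\|\varphi_k'\|=\|U'\varphi_k\|$. By Eqs. (6) and (9),
$$
\|\varphi_k'\|\le Cn/a_n,\qquad k\le2n .\tag{10}
$$
For large $n$ it follows that $\|f'\|\le n^2\|f\|$ on $\mathcal P_{2n}$, and so
$$
|f(x)-f(y)|\le n^2|x-y|^{1/2}\|f\|,\qquad f\in\mathcal P_{2n}.\tag{11}
$$

## III. TWO-POINT KERNEL AND EXCEPTIONAL MATRIX SIZES

For $x\ne y$ the connected correlator equals $-K_n(x,y)^2$, and
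$$
(x-y)K_n(x,y)=c_n[\psi_n(x)\psi_{n-1}(y)-\psi_{n-1}(x)\psi_n(y)] .\tag{12}
$$
Let $\kappa_n$ be the measure $a_n^{-2}(x-y)^2K_n(x,y)^2\,dx\,dy$, written in the variables $s=x/a_n$, $t=y/a_n$. Smoothing means integrating $\kappa_n$ against a test function. For example,
$$
\operatorname{Var}\operatorname{tr}f(H/a_n)=\frac12\int\left[\frac{f(s)-f(t)}{s-t}\right]^2d\kappa_n .
$$
The first marginal of $\kappa_n$ is $(c_n/a_n)^2(\psi_n^2+\psi_{n-1}^2)\,dx$. Its total mass is $2c_n^2/a_n^2$, and $\operatorname{Var}\operatorname{tr}H=c_n^2$.

Equation (2) says that $\kappa_n$ is close to the measure
$$
d\kappa_\infty=\frac{1-st}{2\pi^2\sqrt{1-s^2}\sqrt{1-t^2}}\,ds\,dt\quad\text{on }(-1,1)^2,
$$
whose mass is $1/2$. We therefore define
$$
d_n=\sup_{|g|\le1,\ \operatorname{Lip}g\le1}\left|\int g\,d(\kappa_n-\kappa_\infty)\right|,\qquad E_\varepsilon(N)=\#\{n\le N:\ d_n>\varepsilon\}.\tag{13}
$$
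The sizes counted by $E_\varepsilon$ are called *exceptional*.

They can be located through the quantities
$$
\delta_k=\tau_k-1-\ln\tau_k+2b_k^2/a_k^2\ \ge0,\qquad \tau_k=4c_k^2/a_k^2 .\tag{14}
$$
Suppose that $n\to\infty$ along a sequence on which $\delta_{n+k}\to0$ for each fixed integer $k$. Near the entry $(n,n)$, the matrix $J/a_n$ then tends to the Jacobi matrix with diagonal $0$ and off-diagonal $1/2$.

The moments of $\psi_i\psi_j\,dx$ in the variable $s$ are entries of powers of $J/a_n$. Hence the moments of $\psi_n^2dx$ and $\psi_{n-1}^2dx$ tend to those of the arcsine law $ds/(\pi\sqrt{1-s^2})$. The moments of $\psi_n\psi_{n-1}dx$ tend to those of $s$ times this law. By Eq. (12), all moments of $\kappa_n$ tend to those of the compactly supported measure $\kappa_\infty$, so $d_n\to0$. In particular, $\varphi_n^2dx$ tends weakly to the arcsine law.

Consequently, for every $\varepsilon>0$ there are $r\in\mathbb N$ and $\eta>0$ such that each large exceptional $n$ lies within distance $r$ of some $k$ with $\delta_k>\eta$. Thus
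$$
E_\varepsilon(N)\le C_\varepsilon\Bigl(1+\sum_{k\le N+r}\delta_k\Bigr).\tag{15}
$$

## IV. SZEGŐ FUNCTION AND THE UPPER BOUND

### A. Norms and zeros

Put $\sigma_n=\ln(h_n/S_n)$ and $a=a_n$, and let $x_1,\dots,x_n$ be the zeros of $P_n$. The minimal property of $P_n$ gives $h_n\le h_n^0\int\varphi_n^2e^{-2W}$. By Eq. (9) and (F1), $\sigma_n\le C\mu_n$.

For $f=P_ne^{-U}/(x-x_j)$, orthogonality gives
$$
x_j=\int xf^2e^{-2W}dx\Big/\int f^2e^{-2W}dx .
$$
By Eq. (9), the denominator is at least $e^{-C\mu_n}\|f\|^2$, and the region $|x|>La$ contributes at most $Ce^{-n}\|f\|^2$ to the numerator. Since $\mu_n=o(n)$,
$$
|x_j|\le Ca_n .\tag{16}
$$
The zeros are the eigenvalues of the $n\times n$ truncation of $J$. Therefore also $c_k,|b_k|\le Ca_{k+1}$.

We now combine the zeros of the perturbed polynomial with the Szegő function of the unperturbed weight:
$$
F(z)=(1-z^2)^{1/2}\exp\Bigl(-\sum_{k\ge1}u_k(a)z^k\Bigr)\prod_{j=1}^n\Bigl(1-\frac{2x_j}{a}z+z^2\Bigr).\tag{17}
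$$
This is a bounded outer function times a polynomial, and $F(0)=1$. Let $\langle\cdot\rangle$ denote the mean over the unit circle. The substitution $x=a\cos\theta$ gives
$$
1\le\langle|F|^2\rangle=\frac2{S_n}\int_{-a}^aP_n^2e^{-2U}dx\le2e^{2M\mu_n+\sigma_n}.
$$
Together with $\sigma_n\le C\mu_n$, this yields
$$
|\sigma_n|\le C\mu_n,\qquad\ln\langle|F|^2\rangle\le C\mu_n .\tag{18}
$$

The zeros $z_i$ of $F$ in the open disc are real, and they come from those $x_j$ that lie outside $[-a,a]$. By Eq. (16), $|z_i|\ge c$. Let $F_2$ be the coefficient of $z^2$ in $\ln F$. The Poisson–Jensen formula gives
$$
\sum_i\ln\frac1{|z_i|}=\langle\ln|F|\rangle,\qquad F_2=2\langle z^{-2}\ln|F|\rangle-\sum_i\sinh\Bigl(2\ln\frac1{|z_i|}\Bigr).\tag{19}
$$
Since $\langle\ln|F|\rangle\ge0$, we have
$$
\langle|\ln|F||\rangle\le2\langle\ln^+|F|\rangle\le\ln(1+\langle|F|^2\rangle)\le C\mu_n .
$$
The bound $|z_i|\ge c$ makes each hyperbolic sine in Eq. (19) at most $C\ln(1/|z_i|)$. Hence $|F_2|\le C\mu_n$.

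On the other hand, direct expansion of Eq. (17) gives $F_2=n-u_2(a)-\frac12-2a^{-2}\sum_jx_j^2$. Using Eq. (8), and computing the trace of the squared truncation of $J$, we obtain
$$
4\sum_{k=1}^{n-1}c_k^2+2\sum_{k=0}^{n-1}b_k^2=2\sum_jx_j^2=\int_0^na_t^2\,dt+O(a_n^2\mu_n).\tag{20}
$$

### B. Sum rule

The integral in Eq. (20) is at most $\sum_{k=2}^{n-1}a_k^2+2a_n^2$. By the definition (14),
$$
\sum_{k=2}^{n-1}a_k^2\delta_k\le Ca_n^2\mu_n-\sum_{k=2}^{n-1}a_k^2\ln\tau_k .
$$
The first identity in Eq. (8) shows that
$$
|\ln\tau_k-(\sigma_k-\sigma_{k-1})|\le\ln(a_k/a_{k-1}).
$$
Summation by parts bounds $\bigl|\sum a_k^2(\sigma_k-\sigma_{k-1})\bigr|$ by $2a_n^2\max_{k\le n}|\sigma_k|$. Since $a_k\le2a_{k-1}$, we also have
$$
\sum_{k=2}^{n-1} a_k^2\ln(a_k/a_{k-1})\le2\sum_{k=2}^{n-1} a_k(a_k-a_{k-1})\le2a_n^2 .
$$
Equation (18) now gives
$$
\sum_{k=2}^{n-1}a_k^2\delta_k\le Ca_n^2\mu_n .\tag{21}
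$$

Consider the indices $k\ge2$ with $2^j\le a_k<2^{j+1}$, and take $n-1$ to be the largest of them. Then $a_n\le2^{j+2}$, so the sum of $\delta_k$ over this group is at most $C(1+2^j)^\gamma$. Summing over $j$ and using Eq. (15), we arrive at the first result.

**Theorem 1.** *Let $U$ be of Freud type, and let $W$ be measurable and satisfy Eq. (4). Put $\Lambda_0(a)=\ln a$, and $\Lambda_\gamma(a)=a^\gamma$ for $\gamma>0$. Then for every $\varepsilon>0$, as $N\to\infty$,*
$$
\sum_{k\le N}\delta_k=O(\Lambda_\gamma(a_N)),\qquad E_\varepsilon(N)=O(\Lambda_\gamma(a_N)).
$$

Since $\Lambda_\gamma(a_N)=o(N)$, there is a sequence of sizes of density one along which $\delta_{n+k}\to0$ for all fixed $k$. Along it $d_n\to0$. By [8, Corollary 2.2], centered polynomial linear statistics of $H/a_n$ are then asymptotically Gaussian with the universal variance.

### C. Density of levels

The $p$-th moment of the normalized mean density, in the variable $s$, is $n^{-1}\sum_{k<n}[(J/a_n)^p]_{kk}$. The entries of $J/a_n$ that occur here are bounded, and $\sum_{k\le n+p}\delta_k=o(n)$. Replacing $(c_k,b_k)$ by $(a_k/2,0)$ therefore changes the moment by $o(1)$. Thus each moment differs by $o(1)$ from its value for $W=0$.

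For $k<n$ write $\psi_k=fe^{-W}$. Equation (9) gives $\|f\|^2\le e^{C\mu_n}$. By (F3) and Eq. (9), the expected number of eigenvalues with $|x|>(1+\epsilon)a_n$ is exponentially small in $n$.

So $W$ changes neither the macroscopic density nor the band edges. The failures constructed below involve no macroscopic gap and no outlying level.

## V. BOUNDED PERTURBATIONS AND MONOTONE CONFINEMENT

Let $|W|\le\eta$. We apply the Cauchy–Schwarz inequality to $h_n^0=\int P_nP_n^0e^{-2U}$ and use the minimal property of $P_n$. This gives
$$
\Bigl(\int\varphi_n^2e^{2W}\Bigr)^{-1}\le\frac{h_n}{h_n^0}\le\int\varphi_n^2e^{-2W}.\tag{22}
$$
If $W$ is even and tends to zero at infinity, both sides tend to one and $d_n\to0$, in agreement with Ref. [10].

In general, Hoeffding's lemma gives $\ln\int\varphi_n^2e^{\pm2W}\le\pm2\int W\varphi_n^2+2\eta^2$. Hence
$$
\Bigl|\ln\frac{c_n}{c_n^0}+\int Wg_n\,dx\Bigr|\le2\eta^2,\qquad g_n=\varphi_n^2-\varphi_{n-1}^2 .\tag{23}
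$$
We shall make $W$ resonate with one function $g_n$ in each decade of $|x|$.

Let $R=10^j$ with $j\ge j_0$ large. Let $n$ be the least integer with $a_n\ge R$, so that $a_n/R\to1$, and put $X=\{R/4\le|x|\le R/2\}$. For $1/4\le|s|\le1/2$ and all real $p,q,r$,
$$
|p^2-q^2|+|q^2-r^2|+(2sq-p-r)^2\ge cq^2 .\tag{24}
$$
Indeed, the left side is homogeneous of degree two in $(p,q,r)$. If it vanishes, then $2sq\in\{0,\pm2q\}$, which forces $p=q=r=0$. Compactness gives Eq. (24).

Take $(p,q,r)=(\varphi_{n+1},\varphi_n,\varphi_{n-1})$ and $s=x/R$, and integrate over $X$. The third term contributes $o(1)$, by Eq. (7) and Freud's relation. The integral $\int_X\varphi_n^2$ has a positive limit, by the arcsine law. So there is $c_*>0$, depending only on $U$, such that for some $n_j\in\{n,n+1\}$
$$
\int_X|g_{n_j}|\,dx\ge4c_* .
$$

Let $w_j$ be the convolution of $1_X\operatorname{sign}g_{n_j}$ with a standard even mollifier of radius $\zeta R/n$. Equation (10) gives $\int|g_{n_j}'|\le Cn/R$. Mollification therefore changes the integral against $g_{n_j}$ by at most $C\zeta$. For a small fixed $\zeta$ we obtain
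$$
\int w_jg_{n_j}\,dx\ge3c_*,\qquad|w_j|\le1,\qquad|w_j'|\le Cn/R .\tag{25}
$$
The function $w_j$ is smooth and even, and it is supported in $R/5\le|x|\le R$. On this set $|U'|\ge cn/R$. The supports for different $j$ are disjoint.

Now put
$$
W=\eta\sum_{j\ge j_0}\pm\,w_j .
$$
The signs are chosen successively, so that the contribution of the $j$-th term to $\int Wg_{n_j}$ has the same sign as the total contribution of the earlier terms. The later terms are supported in $|x|\ge2R$, and they contribute $o(1)$ by the arcsine law. Thus $|\int Wg_{n_j}|\ge2\eta c_*$ for large $j$. If $\eta\le c_*/2$, Eq. (23) yields
$$
|\ln(c_{n_j}/c_{n_j}^0)|\ge\eta c_* .
$$
We have $|W|\le\eta$ and $|W'|\le C\eta|U'|$, with $C$ independent of $\eta$. The number of $n_j\le N$ is $\log_{10}a_N+O(1)$. Taking $\eta$ small, and comparing the masses of $\kappa_n$ and $\kappa_\infty$, we obtain the second result.

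**Theorem 2.** *Let $U$ be of Freud type and $M>0$. There are $\varepsilon,c>0$ and an even $C^\infty$ function $W$, with $|W|\le M$ and $|W'|\le M|U'|$, such that for all large $N$ at least $c\ln a_N$ sizes $n\le N$ satisfy*
$$
\Bigl|\frac{4}{a_n^2}\operatorname{Var}\operatorname{tr}H-1\Bigr|>2\varepsilon .
$$
*In particular $E_\varepsilon(N)\asymp\ln a_N$. If $M<1$, the potential $V$ is strictly increasing in $|x|$.*

For $U=x^2/2$ this gives smooth weights whose ratio to $e^{-x^2}$ is uniformly as close to one as we please, and for which $c_n/\sqrt n$ has no limit. The direct analogue of Rakhmanov's theorem is therefore false on the whole line.

## VI. GROWING PERTURBATIONS AND FROZEN LEVELS

Let $0<\gamma<A$. We place narrow wells at the zeros of $\varphi_n$ in a part of the band and raise the potential between them. We then show that the next wave functions, over a range of about $a_n^\gamma$ indices, avoid this part of the band.

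### A. The potential

Write $a=a_n$ and $Y=[4a/5,9a/10]$. There is $C_*$, depending only on $U$, such that for large $n$, integers $1\le\ell\le n/2$ and polynomials $T$ of degree at most $2\ell$,
$$
\|\varphi_nT\|\le e^{C_*\ell}\|\varphi_nT\|_{L^2(Y)} .\tag{26}
$$
To see this, note that $\varphi_n^2\le C/a$ on $Y$ by (F2), while $\int_Y\varphi_n^2\ge c$. Hence $\varphi_n^2\ge c/a$ on a subset of $Y$ of measure at least $ca$. By Chebyshev's inequality, $|T|\le C\|\varphi_nT\|_{L^2(Y)}$ on a set $Y'$ of at least half that measure. The Remez inequality gives
$$
\max_{|x|\le La}|T|\le(8La/|Y'|)^{2\ell}\sup_{Y'}|T| ,
$$
and Eq. (9) then gives Eq. (26).

We fix the constants
$$
\omega=(100L)^{-2},\qquad\vartheta=\frac{8^{-\gamma}M}{4C_*+6},
$$
and then $Q>16L$ so large that $M(4Q)^{-\gamma}\le\omega\vartheta/2$. For $j\ge j_0$ let $n=n_j$ be the least integer with $a_n\ge Q^j$. Then $Q^j\le a\le2Q^j$. Put
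$$
\ell=\ell_j=\lfloor\vartheta a^\gamma\rfloor,\qquad\lambda=(4C_*+6)\ell .
$$
By Eq. (6), $\ln n=o(\ell)$ and $\ell=o(n)$. All estimates below hold once $j_0$ is large enough.

Choose smooth even functions $\chi$ and $v$ with values in $[0,1]$. Let $\chi=1$ for $1/3\le|s|\le2/3$, and $\chi=0$ outside $1/4\le|s|\le3/4$. Let $v$ be supported in $[-1,1]$, with integral one. From now on $x_i$ denote the zeros of $\varphi_n$. Define $W_j$ by
$$
e^{-2W_j(x)}=1-(1-e^{-\lambda})\chi(x/a)+\sum_{a/5\le|x_i|\le4a/5}v_i(x),\qquad v_i(x)=e^\lambda v\bigl(e^\lambda(x-x_i)\bigr).\tag{27}
$$
For each zero in this sum, we call the interval $|x-x_i|\le e^{-\lambda}$ a *well*.

The right side of Eq. (27) lies between $e^{-\lambda}$ and $1+ne^\lambda\le e^{2\lambda}$. So $W_j$ is smooth, even and supported in $a/8\le|x|\le a$, and $|W_j|\le\lambda\le M(a/8)^\gamma$. The supports are disjoint, and hence $W=\sum_jW_j$ satisfies $|W(x)|\le M|x|^\gamma$.

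Fix $j$. By the choice of $Q$, the later terms vanish on $[-La,La]$, and the earlier ones are bounded by $\omega\ell$. On $[-La,La]$ we may therefore write $e^{-2W}=\rho+\sum v_i$, where

- $0<\rho\le e^{2\omega\ell}$ everywhere;
- $\rho=e^{-\lambda}$ for $a/3\le|x|\le2a/3$;
- $\rho\ge e^{-2\omega\ell}$ outside $a/4\le|x|\le3a/4$, and $\rho=1$ on $Y$.

### B. A sampling inequality

Put $\|f\|_W=\|fe^{-W}\|$, and let $f\in\mathcal P_{n+2\ell}$. Polynomial division gives $f=\varphi_nT+f_0$, with $\deg T\le2\ell$ and $f_0\in\mathcal P_{n-1}$. By (F2), $K_n^0(x_i,x_i)\ge1/n$. Gauss quadrature then gives
$$
\|f_0\|^2=\sum_{i=1}^n\frac{f(x_i)^2}{K_n^0(x_i,x_i)}\le n^2\max_if(x_i)^2 .
$$

Let $\xi=e^{-(2C_*+2)\ell}$, so that $\xi\ge e^{-\lambda}$. Within distance $\xi$ of each $x_i$ there is a point where
$$
|f|\le\xi^{-1/2}e^{\omega\ell}\|f\|_W .
$$
If $x_i$ carries a well, this follows from $\int f^2v_i\le\|f\|_W^2$. Otherwise it follows from $\rho\ge e^{-2\omega\ell}$ on $[x_i,x_i+\xi]$. Using Eq. (11), we find
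$$
\|f_0\|\le ne^{(C_*+1+\omega)\ell}\|f\|_W+n^3e^{-(C_*+1)\ell}\|f\| .
$$

Since $e^{-2W}\ge1$ on $Y$, Eq. (26) gives $\|f\|\le2e^{C_*\ell}(\|f\|_W+\|f_0\|)$. When we insert the bound for $\|f_0\|$, the coefficient of $\|f\|$ on the right is $2n^3e^{-\ell}\le1/2$. Therefore
$$
\|f\|\le e^{(2C_*+2)\ell}\|f\|_W=e^{\lambda/2-\ell}\|f\|_W,\qquad f\in\mathcal P_{n+2\ell}.\tag{28}
$$

### C. Suppression of the correlator

Let $n+\ell\le m\le n+2\ell$, and write $\psi_m=fe^{-W}$, so that $\|f\|_W=1$. Equations (28) and (11) give
$$
e^{-\lambda}\|f\|^2\le e^{-2\ell},\qquad|f(x)-f(x_i)|\le n^2e^{-\ell}\ \text{ in the well at }x_i .\tag{29}
$$

Fix a zero with $2a/5\le|x_i|\le3a/5$, and consider
$$
q(x)=\frac{K_n^0(x,x_i)}{K_n^0(x_i,x_i)}\left[1-\Bigl(\frac{x-x_i}{2La}\Bigr)^2\right]^{\lfloor\ell/2\rfloor}\in\mathcal P_{m-1}.
$$
The first factor has squared norm at most $n$. It equals one at $x_i$ and vanishes at the other zeros. On $[-La,La]$ the second factor lies in $[0,1]$, and it is at most $e^{-2\omega\ell}$ where $|x-x_i|\ge a/20$. Thus $\|q\|^2\le2n$ by Eq. (9). By Eq. (11), $q$ is within $n^3e^{-\lambda/2}$ of one in the well at $x_i$, and within the same distance of zero in every other well.

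We estimate separately the other wells, the background $\rho$ within $a/20$ of $x_i$, the rest of the background, and the tail. In this order,
$$
\int q^2\,(e^{-2W}-v_i)\,dx\le n^7e^{-\lambda}+2ne^{-\lambda}+ne^{-2\omega\ell}+Cne^{-n}\le2ne^{-2\omega\ell}.
$$
Orthogonality gives $\int fqe^{-2W}=0$. The Cauchy–Schwarz inequality for the positive weight $e^{-2W}-v_i$ then yields
$$
\Bigl|\int fq\,v_i\,dx\Bigr|\le\sqrt{2n}\,e^{-\omega\ell}.
$$
Since $\int|f|v_i\le1$, this integral differs from $f(x_i)$ by at most $n^3e^{-\lambda/2}+n^2e^{-\ell}$. Hence $|f|\le ne^{-\omega\ell}$ throughout the well. Summing over the wells, and using Eq. (29) for the background, we obtain
$$
\int_{0.42a\le|x|\le0.58a}\psi_m^2\,dx\le n^3e^{-2\omega\ell}+e^{-2\ell}\le e^{-\omega\ell}.\tag{30}
$$

Let $I=[0.45,0.55]$. We have $a_m/a\to1$, and $c_m\le Ca_m$ by Section IV A. The formula for the marginal of $\kappa_m$ therefore gives
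$$
\kappa_m(I\times\mathbb R)\le Ce^{-\omega\ell}\qquad\text{for the $\ell$ sizes }\ n+\ell<m\le n+2\ell .
$$
In contrast, the test function $\operatorname{dist}(s,\mathbb R\setminus I)$ has $\kappa_\infty$-integral at least $0.05^2/2\pi>3\cdot10^{-4}$.

Finally, given a large $N$, take the largest $j$ with $n_j+2\ell_j\le N$. Then $N<2n_{j+1}$, so $a_N\le4Qa_{n_j}$ and $\ell_j\ge ca_N^\gamma$. Together with Theorem 1, this proves the third result.

**Theorem 3.** *Let $U$ be of Freud type, $0<\gamma<A$ and $M>0$. There are $c>0$ and an even $C^\infty$ function $W$, with $|W(x)|\le M|x|^\gamma$, such that for all large $N$ at least $ca_N^\gamma$ sizes $m\le N$ satisfy*
$$
\kappa_m([0.45,0.55]\times\mathbb R)\le\exp(-ca_N^\gamma).
$$
*In particular $E_\varepsilon(N)\asymp a_N^\gamma$ for every $0<\varepsilon\le10^{-4}$.*

At these sizes, any fixed Lipschitz linear statistic supported in $I$ has exponentially small variance, although the macroscopic density there is unchanged. The potentials of this section are not monotone.

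## VII. EXTENSION TO ERDŐS-TYPE CONFINEMENT

The relation (F1) holds for every even $U$ in the Levin–Lubinsky class $\mathcal F(C^2)$ [11]. For even functions on $\mathbb R$, this class is given by the following conditions:

- $U\in C^1(\mathbb R)$ and $U(0)=0$, and $U''$ exists and is positive for $x>0$;
- the function $\mathcal T=xU'/U$ satisfies $\inf_{x>0}\mathcal T>1$ and $\mathcal T(x)\le C\mathcal T(y)$ for $0<x<y$;
- $U''/U'\le CU'/U$ for $x>0$.

It contains Erdős-type potentials such as $\exp_k(|x|^\alpha)-\exp_k(0)$, where $\alpha>1$ and $\exp_k$ is the $k$-fold exponential.

Equation (8), Section III and Section IV B use only (F1), convexity and the output of Section IV A. In Section IV A, polynomial growth was needed twice: to bound $\int\varphi_n^2e^{-2W}$, and to show that $|z_i|\ge c$. For bounded $W$ the first bound is trivial. The second follows from Eq. (18) and the first formula in Eq. (19), which give $\sum_i\ln(1/|z_i|)\le C$.

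In Section V, polynomial growth was needed only to control $W'$. If we give up that control, it suffices to take each mollification radius small enough that the first inequality in Eq. (25) holds. We obtain the following.

**Theorem 4.** *For even $U$ in $\mathcal F(C^2)$, Theorem 1 holds with $\gamma=0$. Theorem 2 holds without its assertions on $W'$ and on monotonicity.*

For $U=e^{x^2}-1$ we have $a_N\sim\sqrt{\ln N}$. The largest possible number of exceptional sizes is then of order $\ln\ln N$.

## VIII. MATRIX MODELS WITH A HARD EDGE

Let $V$ be even. Following Ref. [4], consider Eq. (1) on $x>0$ with the potential $V(\sqrt x)+\frac14\ln x$. Its wave functions are $x^{-1/4}\psi_{2n}(\sqrt x)$. Its Jacobi matrix has off-diagonal entries $c_{2n}c_{2n-1}$ and diagonal entries $c_{2n}^2+c_{2n+1}^2$.

Define $\kappa_n$ and $E_\varepsilon$ as before, with the soft edge $a_{2n}^2$ in place of $a_n$ and with
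$$
d\kappa_\infty=\frac{(s+t)/2-st}{2\pi^2\sqrt{st(1-s)(1-t)}}\,ds\,dt\quad\text{on }(0,1)^2 .
$$
If $\delta_{2n+k}\to0$ for all fixed $k$, the rescaled entries tend to $1/4$ and $1/2$. The moment argument of Section III then gives $\kappa_n\to\kappa_\infty$, and the upper bounds follow from the bound on $\sum\delta_k$.

For $\gamma>0$, the lower bound follows from Eq. (30), applied to pairs of consecutive even indices.

For $\gamma=0$, the variance of the trace is now $h_{2n}/h_{2n-2}$. We repeat Section V with $g_n=\varphi_{2n}^2-\varphi_{2n-2}^2$, taking the least $n$ with $a_{2n}\ge R$. Applying Eq. (7) twice gives
$$
\|2(2s^2-1)\varphi_{2n}-\varphi_{2n+2}-\varphi_{2n-2}\|\to0,\qquad s=x/R .
$$
On $X$ the coefficient $2s^2-1$ lies in $[-7/8,-1/2]$, away from $0$ and $\pm1$. So Eq. (24) holds with this coefficient in place of $s$, and the rest of the construction is unchanged.

**Theorem 5.** *In the hard-edge model, $E_\varepsilon(N)=O(\Lambda_\gamma(a_N))$ for every $\varepsilon>0$ and every even $W$, under the hypotheses of Theorem 1 or Theorem 4. For each such $U$ and $\gamma$, and each $M>0$, this order is attained for some $\varepsilon>0$ by a smooth even $W$ satisfying Eq. (4).*

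## IX. CONCLUSION

We have determined how often the universal smoothed correlator can fail when a Freud-type potential is perturbed by a term of order $|x|^\gamma$, $0\le\gamma<A$. A doubling of the band edge $a$ allows at most $O(a^\gamma)$ exceptional sizes. Smooth perturbations attain the resulting totals, $\ln a_N$ and $a_N^\gamma$.

Monotonicity and growth alone therefore do not guarantee Eq. (2) for all large sizes. On the other hand, within the class (4), no regularity of the perturbation is needed for Eq. (2) to hold along a sequence of density one. For bounded perturbations the count depends only on how many times the band edge doubles. This explains why failures are rarer under Erdős-type confinement, and it agrees with their eventual absence on a fixed interval.

All statements concern unitary symmetry and smoothing on the macroscopic scale. We make no claim here about local statistics.

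## APPENDIX: TWO IDENTITIES FOR THE BAND EDGE

Since $a_t$ increases and $a_t/t$ does not, $a_t$ is locally Lipschitz on $t>0$. Also $a_t\to0$ as $t\to0$. Equation (5) says that $t=au_0'(a)$ at $a=a_t$. Hence, almost everywhere,
$$
\frac d{dt}\bigl[t\ln(a_t/2)-u_0(a_t)\bigr]=\ln(a_t/2).
$$
Integration from $k-1$ to $k$ gives the first identity in Eq. (8).

Next, $u_2(a)=\frac2\pi\int_0^\pi U(a\cos\theta)\cos2\theta\,d\theta$. At $a=a_t$, Eq. (5) and an integration by parts give
$$
2t-au_2'(a)=\frac2\pi\int_0^\pi aU'(a\cos\theta)\sin\theta\,\sin2\theta\,d\theta=2u_2(a).
$$
Thus $(a^2u_2)'=2at$, and almost everywhere
$$
\frac d{dt}\bigl\{a_t^2\,[t-u_2(a_t)]\bigr\}=a_t^2 .
$$
Integration from $0$ to $n$ gives the second identity.
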